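\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\lift}{\mathrm{lift}}

\title{The Cost of Listing Prime-Implicant Explanations\\ from Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the prime-implicant explanations of a classifier can be listed once its decision function has been compiled into an Ordered Decision Diagram (ODD). When features have at most $b$ values, for fixed $b$, the $N$ explanations of all positive decisions can be listed in time $(N+1)^b$ times a polynomial in the size of the diagram. We prove that the exponent $b$ is optimal for every $b\ge2$, assuming the Strong Exponential Time Hypothesis. Under that hypothesis, the prime implicants of an OBDD therefore cannot be listed with polynomial delay. The explanations of a single decision are harder to list: unless $\mathrm{P}=\mathrm{NP}$, no algorithm does so in time polynomial in the sizes of the OBDD and the output. For monotone functions of binary features given by read-once diagrams, we solve both problems with polynomial delay and polynomial space.
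\end{abstract}

\section{Introduction}

A decision of a classifier can be explained by a minimal set of feature values that forces it. Shih, Choi and Darwiche~\cite{SCD18} called such a set a \emph{PI-explanation}. To obtain these explanations for a Bayesian network classifier, they compile it into an Ordered Decision Diagram (ODD) and then compute on the diagram. Compilation may be expensive, but it is done only once. The approach pays off if the later computations are cheap.

For their other kind of explanation, the minimum-cardinality one, they prove that these computations are indeed cheap. For PI-explanations they give two algorithms without running-time bounds. The first, taken from~\cite{CM92}, finds the explanations of all decisions in a class. The second finds those of a single decision, and is faster in their experiments. There can be exponentially many explanations, so the natural question is how the running time must grow with their number $N$.

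Two results of de Colnet and Marquis~\cite{dCM22}, both for binary features, come closest to an answer. They solve the first problem in incremental polynomial time, and show that the second is at least as hard as listing the minimal transversals of a hypergraph. This leaves open whether the first problem admits polynomial delay. It also leaves open whether the second admits an output-polynomial algorithm, since minimal transversals can be listed in quasi-polynomial total time~\cite{FK96}. We answer both questions negatively, under standard assumptions.

Our main result concerns the first problem. If features have at most $b$ values, the running time can be made proportional to $(N+1)^b$, up to a polynomial in the diagram size. Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible, for any fixed $b\ge2$. The exponent is thus exactly the number of values per feature. Ordinary decision trees face a similar barrier: polynomial delay for them would give an algorithm for $k$-clique with exponent $k/2+O(1)$, for $k$ a power of two.

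For the second problem, no exponent suffices unless $\mathrm{P}=\mathrm{NP}$, even with binary features. Measured against the size of the output, one decision is harder to explain than all decisions together.

Both obstacles disappear for monotone classifiers over binary features. There we obtain polynomial delay and polynomial space from any read-once diagram. This also gives an algorithm for arbitrary ODDs whose delay is exponential only in their width.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:all} treats all decisions of a class, Section~\ref{sec:one} a single decision, and Section~\ref{sec:mono} monotone classifiers and narrow diagrams. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Decision Diagrams and Explanations}\label{sec:prelim}

\subsection{Decision Diagrams}

A \emph{decision function} $f$ maps instances of features $X_1,\dots,X_n$, each with finitely many values, into $\{0,1\}$. A \emph{decision diagram} is a rooted acyclic graph whose sinks are labeled $0$ or $1$. Every other node tests a feature and has one outgoing edge per value. All diagrams in this paper are \emph{read-once}: no path tests a feature twice. All nodes are reachable from the root, and $f_v$ denotes the function computed from node $v$. The \emph{size} $S$ is the total number of nodes, edges and feature values.

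An \emph{ODD} is a diagram whose paths all follow one order of the features. An \emph{OBDD} is an ODD over binary features. A \emph{decision tree} is a diagram whose graph is a tree.

In an ODD, an assignment to the first $i$ features leads either to a sink or to a node that tests a later feature. The \emph{width} is the largest number of nodes that can be reached in this way for a single $i$.

\subsection{Prime-Implicant Explanations}

A \emph{partial instance} is a set of assignments $X\!=\!a$, with at most one for each feature. It is an \emph{implicant} of $f$ if $f$ is $1$ on all of its completions. An implicant is \emph{prime} if no proper subset is an implicant. We write $\PI(f)$ for the set of prime implicants.

\begin{definition}[\cite{SCD18}]
The \underline{PI-explanations} of a positive instance $\x$ are the members of $\PI(f)$ contained in $\x$. Those of a negative instance are the members of $\PI(\neg f)$ contained in it.
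\end{definition}

Thus $\PI(f)$ consists of the explanations of all positive decisions. Negative decisions are handled by exchanging the sink labels.

A partial instance $\z$ is an implicant of $f_v$ iff no path from $v$ to a $0$-sink is consistent with $\z$. Hence being an implicant, and being a prime implicant, can both be tested in polynomial time.

\subsection{Measuring the Cost of Listing}

\begin{definition}[Exponent]
A listing algorithm has \underline{exponent} $\theta\ge1$ if, for some constant $c$, it lists all $N$ solutions and halts in time $O((N+1)^\theta S^c)$.
\end{definition}

An algorithm is \emph{output-polynomial} if it has some exponent. It has \emph{polynomial delay} if it spends time $S^{O(1)}$ before the first output, between consecutive outputs and after the last one~\cite{JYP88}. Polynomial delay implies exponent $1$. Algorithms are deterministic, and their memory is unrestricted unless we say otherwise.

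We use two hypotheses about CNF formulas with $\nu$ variables~\cite{IP01,IPZ01}. The Exponential Time Hypothesis (ETH) states that, for some $\sigma>0$, 3-SAT has no $O(2^{\sigma\nu})$-time algorithm. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\delta)\nu})$-time algorithm.

Our lower bounds are stated for diagrams. By the following observation, they also hold for the latent-tree classifiers of~\cite{SCD18}, even when the compiled diagram is supplied, provided latent variables may have polynomially many values.

\begin{proposition}\label{prop:latent}
Given an ODD of width $w$ for a non-constant function $f$ whose features have at most $b$ values, one can construct in polynomial time a latent-tree classifier with decision function $f$ whose latent variables have at most $2bw$ values.
\end{proposition}

\section{Explaining All Decisions of a Class}\label{sec:all}

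\subsection{Computing the Explanations}

Consider a diagram that tests a feature $A$ with values $1,2,3$ and then returns the binary feature $Y_A$. It has four prime implicants. Three have the form $\{A\!=\!a,\,Y_a\!=\!1\}$, and each of these comes from one child of the root. The fourth is $\{Y_1\!=\!1,Y_2\!=\!1,Y_3\!=\!1\}$, which combines a prime implicant from every child.

It is classical that prime implicants arise only in these two ways. Let node $v$ test $X$, and let $v_a$ be its child for value $a$. For $\z\in\PI(f_{v_a})$, define
\[
\lift_a(\z)=
\begin{cases}
\z & \text{if $\z$ is an implicant of $f_v$,}\\
\z\cup\{X\!=\!a\} & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:lift}
The map $\lift_a$ is an injection from $\PI(f_{v_a})$ into $\PI(f_v)$. Its image contains every prime implicant of $f_v$ that includes $X\!=\!a$. A prime implicant of $f_v$ that does not mention $X$ is a union of one prime implicant from each child.
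\end{lemma}

So no node has more prime implicants than the root, and each node requires trying at most $N^b$ unions. This is the idea behind the algorithm of~\cite{dCM22}. We record the bound that it gives for multi-valued features.

\begin{theorem}\label{thm:upper}
Fix $b\ge2$. Given a read-once diagram for $f$ whose features have at most $b$ values, $\PI(f)$ can be listed with exponent $b$. Moreover, the $j$-th output appears within time $j^bS^{O(1)}$.
\end{theorem}

\subsection{The Exponent Is Optimal}

Trying $N^b$ unions in order to keep at most $N$ of them looks wasteful. Our main theorem shows that any polynomial saving, by any method, would speed up satisfiability.

\begin{theorem}\label{thm:main}
Fix $b\ge2$. Suppose that $\PI(f)$ can be listed with exponent $\theta$ from ODDs whose features have at most $b$ values. Then satisfiability of CNF formulas with $\nu$ variables and $m$ clauses can be decided in time
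\[
2^{\theta\nu/b+o(\nu)}\,m^{O(1)}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under SETH, the least exponent for listing $\PI(f)$ from such ODDs is exactly $b$. In particular, under SETH the prime implicants of an OBDD cannot be listed with polynomial delay. Under ETH with constant $\sigma$, every exponent is at least $\sigma b$.
\end{corollary}

The proof hides the solutions of a formula among only $2^{\nu/b+o(\nu)}m$ other prime implicants. It has two ingredients.

The first is an addressing scheme. Take $r=b^d$ functions $g_1,\dots,g_r$, and $d\ge1$ new \emph{address features} with $b$ values each. The \emph{multiplexer} of $g_1,\dots,g_r$ reads an address $l$ and returns $g_l$. For $J\subseteq\{1,\dots,r\}$, put $h_J=\bigwedge_{l\in J}g_l$. An implicant that leaves the address free must imply all $r$ functions. Once it fixes any address feature, at most $r/b$ of them remain.

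\begin{lemma}\label{lem:mux}
Let $f$ be the multiplexer of $g_1,\dots,g_r$. Suppose that $|\PI(h_J)|\le M$ whenever $1\le|J|\le r/b$. Then the prime implicants of $f$ without address features are exactly those of $g_1\wedge\dots\wedge g_r$, and $f$ has at most $r^2M$ others.
\end{lemma}

The second ingredient is the choice of the $g_l$. We split the variables of the formula into $r$ small groups and use one feature for each occurrence of a literal. The function $g_l$ says that either some clause is recorded as false, or the features record an assignment to group $l$. A conjunction over $r/b$ groups has about $2^{\nu/b}$ prime implicants at most. The conjunction over all groups has a term for each of the $2^\nu$ assignments, but every falsifying assignment is absorbed by the term of a clause that it falsifies. Apart from the clause terms, only satisfying assignments can survive.

The lower bound passes to every language into which OBDDs translate in polynomial time, including the decision-DNNF circuits studied in~\cite{dCM22}.

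\subsection{Decision Trees}

The diagrams in Theorem~\ref{thm:main} rely on the sharing of nodes. For trees, we replace absorption by conflicts between terms and start from a different hard problem.

\begin{theorem}\label{thm:tree}
Fix $b\ge2$. Suppose that $\PI(f)$ can be listed with exponent $\theta$ from ordered decision trees whose features have at most $b$ values. Then there is a constant $c$ such that, for every fixed $k\in\{b,b^2,\dots\}$, a $k$-clique in a graph with $\nu$ vertices can be detected in time $O(\nu^{\theta k/b+c})$.
\end{theorem}

The algorithm of Ne\v{s}et\v{r}il and Poljak~\cite{NP85} for $k$-clique has exponent $\omega k/3+O(1)$, where $\omega\ge2$ is the exponent of matrix multiplication. For large $k$, any $\theta<2b/3$ would beat this even if $\omega=2$. Polynomial delay for binary decision trees would lower it to $k/2+O(1)$.

\section{Explaining One Decision}\label{sec:one}

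A single decision can have far fewer explanations than its class, so filtering the output of Theorem~\ref{thm:upper} is not output-polynomial. The next theorem shows that no other method is, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:local}
Given an OBDD, an instance $\x$ and a list of PI-explanations of $\x$, it is NP-complete to decide whether some PI-explanation of $\x$ is missing from the list. Unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm lists the PI-explanations of an instance from an OBDD.
\end{theorem}

Take a CNF formula with clauses $C_1,\dots,C_m$. We use a \emph{selector} feature $Z_j$ for each clause and a feature $Y_\ell$ for each literal $\ell$. An instance is negative iff the following three conditions hold:
\begin{enumerate}
\item[(a)] exactly one selector, say $Z_j$, is $1$;
\item[(b)] $Y_\ell=0$ for every $\ell\in C_j$;
\item[(c)] no variable $p$ has $Y_p=Y_{\neg p}=1$.
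\end{enumerate}
We explain the instance that sets every feature to $1$.

For example, let $C_1=p\vee q$ and $C_2=\neg p$. Six explanations can be read off the definition:
\[
Z_1Z_2,\quad Z_1Y_p,\quad Z_1Y_q,\quad Z_2Y_{\neg p},\quad Y_pY_{\neg p},\quad Y_qY_{\neg q}.
\]
There is a seventh, $Y_{\neg p}Y_q$, which is the satisfying assignment. In general, an explanation beyond the obvious pairs exists iff the formula is satisfiable.

\section{Monotone Classifiers and Narrow Diagrams}\label{sec:mono}

A function of binary features is \emph{monotone} if changing a feature from $0$ to $1$ never changes its value from $1$ to $0$. The hard functions behind Theorems~\ref{thm:main} and~\ref{thm:local} are nearly monotone. The first is monotone in every feature except the $O(\log\nu)$ address features. The second is monotone on the instances in which some selector is $1$. Full monotonicity nevertheless makes both problems easy.

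\begin{theorem}\label{thm:mono}
Given a read-once diagram for a monotone function $f$ of binary features, $\PI(f)$ can be listed with polynomial delay and polynomial space. The same holds for the PI-explanations of any given instance.
\end{theorem}

For monotone functions, no unions have to be tried. The prime implicants of all nodes form a tree, which can be searched starting from the $1$-sink. The search may run for a long time without reaching a prime implicant of the root. However, each prime implicant that it meets can be lifted to one of the root, and each prime implicant of the root arises at most $S$ times in this way. This ensures a steady supply of new outputs.

Being an implicant is itself a monotone property of a set of assignments. We can therefore apply Theorem~\ref{thm:mono} to any ODD after a subset construction.

\begin{theorem}\label{thm:width}
Given an ODD of width $w$ for any function $f$, both $\PI(f)$ and the PI-explanations of a given instance can be listed with delay and space $2^{O(w)}S^{O(1)}$. Under ETH, there is a $\delta>0$ such that the $N$ explanations of an instance cannot be listed in total time $2^{\delta w}(S+N)^{O(1)}$, even from OBDDs.
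\end{theorem}

Minimum-cardinality explanations can also be collected into a small diagram and counted~\cite{SCD18}. For PI-explanations, monotonicity does not give this much.

\begin{theorem}\label{thm:count}
Counting the PI-explanations of an instance is \#P-hard, even given an OBDD for a monotone function. Unless $\mathrm{P}=\mathrm{NP}$, an ODD encoding these explanations cannot be constructed in polynomial time.
\end{theorem}

Here the encoding is that of~\cite{SCD18}, which gives each feature an extra value meaning that it is not mentioned.

\section{Related Work}\label{sec:related}

The closest work is that of de Colnet and Marquis~\cite{dCM22}, described in the introduction. Theorem~\ref{thm:upper} follows their approach, and we claim no new idea for it. Recursions for prime implicants on decision diagrams go back to Coudert and Madre~\cite{CM92} and, for monotone functions, to Rauzy~\cite{Rau93}. Liem and Dubslaff~\cite{LD26} recently developed symbolic methods for filtering the resulting sets.

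For a single decision, Marques-Silva et al.~\cite{MGC20} obtain polynomial delay for naive Bayes and other linear classifiers. Huang et al.~\cite{HIIM21} compute one explanation from a decision diagram in polynomial time and use a SAT solver to list the rest. Theorem~\ref{thm:local} gives a reason for needing such an oracle. Hardness of listing and counting has also been shown for the maximal reasons of tree ensembles~\cite{Ens26}, a different representation and notion of explanation.

Capelli and Strozecki~\cite{CS19} classify listing problems by the exponent $a$ for which $j$ outputs can be produced in time $j^a$ times a polynomial. They prove this hierarchy strict under ETH, using padded versions of satisfiability. Under SETH, Theorems~\ref{thm:upper} and~\ref{thm:main} place an unpadded problem at exactly level $b$, for every integer $b\ge2$.

Several of our tools are borrowed. Running a listing algorithm against a clock, and using complementary literals as trivial solutions, go back to Lawler, Lenstra and Rinnooy Kan~\cite{LLR80}. Splitting the variables of a formula to obtain a lower bound for a polynomial-time problem is due to Williams~\cite{Wil05}. The proof of Theorem~\ref{thm:mono} uses reverse search~\cite{AF96}, and its last step is the geometric amortization of Capelli and Strozecki~\cite{CS23}.

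\section{Conclusion}\label{sec:conclusion}

Under SETH, listing the explanations of all positive decisions from an ODD has exponent exactly $b$, where $b$ is a fixed bound on the number of values per feature. Unless $\mathrm{P}=\mathrm{NP}$, listing the explanations of one decision from an OBDD has no exponent at all. Both problems admit polynomial delay for monotone read-once diagrams over binary features, and for ODDs of logarithmic width. We have not determined the exponent for decision trees. It is at most $b$, and a value below $2b/3$ would give faster algorithms for cliques.

\appendix

\section{Proofs}

We use the standard fact that every prime implicant of a DNF without negations is one of its terms. A partial instance that only assigns the value $1$ is identified with its set of features. CNF formulas are assumed to have at least one clause, and no clause is empty or mentions a variable twice.

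\begin{proof}[Proof of Proposition~\ref{prop:latent}]
Draw an instance uniformly at random and let the class $C$ be its value under $f$. Let $U_i$ be the node reached after the first $i$ features, and put $H_i=(C,U_{i-1},X_i)$. This variable has at most $2bw$ values, and it determines $X_i$ and $U_i$.

Given $C,H_1,\dots,H_i$, the remaining features are uniform among the assignments that lead from $U_i$ to the value $C$. Their distribution therefore depends only on $H_i$. Hence the joint distribution factors over the tree with edges $C\to H_1\to\dots\to H_n$ and $H_i\to X_i$. Its parameters are ratios of model counts at nodes of the ODD, which can be computed in polynomial time. The posterior probability of $C=1$ given $\x$ is $f(\x)$, so the threshold $1/2$ yields the decision function $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Since the diagram is read-once, $f_{v_a}$ does not depend on $X$, and its prime implicants do not mention $X$. For a partial instance $\y$ that does not mention $X$:
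\begin{itemize}
\item $\y\cup\{X\!=\!a\}$ is an implicant of $f_v$ iff $\y$ is an implicant of $f_{v_a}$;
\item $\y$ is an implicant of $f_v$ iff it is an implicant of every child.
\end{itemize}
Let $\z\in\PI(f_{v_a})$. Then $\lift_a(\z)$ is an implicant of $f_v$. No element of $\z$ can be removed from it, because $\z$ is prime for $f_{v_a}$. The assignment $X\!=\!a$ is present only when it cannot be removed. So $\lift_a(\z)$ is prime. The map is injective because deleting $X$ recovers $\z$.

If $\y\cup\{X\!=\!a\}$ is prime for $f_v$, then $\y$ is prime for $f_{v_a}$ and is not an implicant of $f_v$. Hence $\lift_a(\y)=\y\cup\{X\!=\!a\}$.

Finally, let $\y\in\PI(f_v)$ not mention $X$. It contains a prime implicant $\z_a$ of each child $v_a$. The union of the $\z_a$ is an implicant of $f_v$ contained in $\y$, so it equals $\y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
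Given $q\ge1$, we compute for each node $v$, children first, a list of $\min(q,|\PI(f_v)|)$ distinct prime implicants. The list of a $0$-sink is empty. The list of a $1$-sink holds the empty partial instance.

If some child of $v$ has a list of length $q$, we lift that list. By Lemma~\ref{lem:lift}, this gives $q$ distinct prime implicants of $f_v$.

Otherwise the lists of all children are complete. We form all lifts, and all consistent unions of one entry from each list. By Lemma~\ref{lem:lift}, these at most $bq+q^b$ candidates include all of $\PI(f_v)$. We test each candidate, remove duplicates using a trie, and keep up to $q$ prime implicants. The whole pass takes time $q^bS^{O(1)}$.

We run passes for $q=1,2,4,\dots$ and print the entries at the root that have not been printed before. We stop when the root has fewer than $q$ entries. The $j$-th output appears by the first pass with $q\ge j$, and the last pass has $q\le2(N+1)$. Summing the geometric series gives both bounds.
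\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mux}]
Write a partial instance as $\alpha\cup\tau$, where $\alpha$ is its part on the address features. Let $J(\alpha)$ be the set of addresses that extend $\alpha$. Then $\alpha\cup\tau$ is an implicant of $f$ iff $\tau$ is an implicant of $h_{J(\alpha)}$. Taking $\alpha=\emptyset$ gives the first claim.

If $\alpha\cup\tau$ is prime, then $\tau\in\PI(h_{J(\alpha)})$. If also $\alpha\ne\emptyset$, then $1\le|J(\alpha)|\le r/b$, so there are at most $M$ choices for $\tau$. There are fewer than $(b+1)^d\le r^2$ nonempty choices for $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ have clauses $C_1,\dots,C_m$ over a set $V$ of $\nu\ge4$ variables. Let $r=b^d$ be the least power of $b$ that is at least $\nu/\log_2\nu$. Then $d\ge1$ and $r=o(\nu)$. Partition $V$ into groups $V_1,\dots,V_r$, possibly empty, each of size at most $\lceil\nu/r\rceil\le\log_2\nu+1$.

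\emph{The function.}
For each clause $C_j$ and each literal $\ell\in C_j$, introduce a binary feature $Y_{j,\ell}$. Its intended meaning is that this occurrence of $\ell$ is false. Define
\[
K_j=\bigwedge_{\ell\in C_j}Y_{j,\ell},\qquad
K=\bigvee_{j=1}^mK_j,\qquad
T_\ell=\bigwedge_{j:\ \ell\in C_j}Y_{j,\ell},
\]
where an empty conjunction is $1$. For $U\subseteq V$, define
\[
E_U=\bigwedge_{p\in U}(T_p\vee T_{\neg p})=\bigvee_{a\in\{0,1\}^U}F_a .
\]
Here $F_a$ is the conjunction of $T_\ell$ over the literals $\ell$ that $a$ makes false. Let $g_l=K\vee E_{V_l}$, and let $f$ be the multiplexer of $g_1,\dots,g_r$.

\emph{The diagram.}
The ODD first reads the address $l$. It then reads the features $Y_{j,\ell}$ clause by clause, in an order that does not depend on $l$. Besides $l$, it remembers:
\begin{itemize}
\item whether all features of the current clause read so far are $1$;
\item for each literal $\ell$ over $V_l$, whether all features of $T_\ell$ read so far are $1$.
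\end{itemize}
If the first bit is set at the end of a clause, the diagram moves to the $1$-sink. If this never happens, the other bits determine $E_{V_l}$ at the end. Each level has at most $2r\cdot4^{\log_2\nu+1}=8r\nu^2$ internal nodes. So the ODD has size polynomial in $\nu$ and $m$, and can be built in polynomial time.

\emph{Prime implicants with address features.}
For a nonempty $J$, let $U=\bigcup_{l\in J}V_l$. By distributivity,
\[
h_J=K\vee E_U .
\]
This is a DNF without negations that has at most $m+2^{|U|}$ terms. If $|J|\le r/b$, then
\[
|U|\le\frac rb\Bigl(\frac\nu r+1\Bigr)=\frac{\nu+r}{b}.
\]
By Lemma~\ref{lem:mux}, at most $r^2(m+2^{(\nu+r)/b})$ prime implicants of $f$ mention an address feature.

\emph{Prime implicants without address features.}
By Lemma~\ref{lem:mux}, these are the prime implicants of $K\vee E_V$. For $a\in\{0,1\}^V$, the term $F_a$ contains $Y_{j,\ell}$ iff $a$ makes $\ell$ false. So $F_a$ contains $K_j$ iff $a$ falsifies $C_j$.

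If $\varphi$ is unsatisfiable, every $F_a$ contains some $K_j$. Then $K\vee E_V=K$, and each of its prime implicants is one of the $K_j$. If instead $a$ satisfies $\varphi$, then $F_a$ is an implicant that contains no $K_j$. It therefore contains a prime implicant different from every $K_j$.

We have shown that $\varphi$ is satisfiable iff $f$ has a prime implicant that mentions no address feature and is not one of $K_1,\dots,K_m$. Also, if $\varphi$ is unsatisfiable, then
\[
|\PI(f)|\le N_0:=m+r^2\bigl(m+2^{\lceil(\nu+r)/b\rceil}\bigr).
\]

\emph{Deciding satisfiability.}
Suppose that the listing algorithm takes at most $c(N+1)^\theta S^c$ steps. Run it on the ODD for $c(N_0+1)^\theta S^c$ steps. If it has not halted, then $N>N_0$, so $\varphi$ is satisfiable. If it has halted, apply the criterion above to its output. Since $r=o(\nu)$, the total time is $2^{\theta\nu/b+o(\nu)}m^{O(1)}$.
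\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Exponent $b$ is achieved by Theorem~\ref{thm:upper}. For fixed $k$, a $k$-CNF has polynomially many distinct clauses. So an exponent $\theta$ gives time $2^{\theta\nu/b+o(\nu)}$ for $k$-SAT, for every fixed $k$, by Theorem~\ref{thm:main}. This contradicts SETH if $\theta<b$, and ETH if $\theta<\sigma b$. Polynomial delay would give $\theta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $G$ be a simple graph with $\nu\ge2$ vertices. Give the vertices distinct binary codewords of length $\lceil\log_2\nu\rceil+1$ and even weight. Any two codewords differ in at least two positions.

For each $l\in\{1,\dots,k\}$, introduce a block $B_l$ of binary features of that length. For all $l<l'$ and every ordered pair $(u,u')$ of vertices that are equal or non-adjacent, introduce a binary feature $W_{l,u,l',u'}$. Let $t_{l,u}$ be the term that sets
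\begin{itemize}
\item the block $B_l$ to the codeword of $u$,
\item every feature $W_{l,u,l',u'}$ with $l'>l$ to $1$, and
\item every feature $W_{l',u',l,u}$ with $l'<l$ to $0$.
\end{itemize}
For $l\ne l'$, the terms $t_{l,u}$ and $t_{l',u'}$ are consistent iff $u$ and $u'$ are adjacent.

Let $g_l=\bigvee_u t_{l,u}$, and let $f$ be the multiplexer of $g_1,\dots,g_k$. A decision tree for $f$ reads the address $l$ and then the block $B_l$. It rejects if the block is not the codeword of a vertex $u$. Otherwise it checks the remaining assignments of $t_{l,u}$ in a fixed order, rejecting at the first mismatch. The tree is ordered and has size $O(k^2\nu^2)$.

For a nonempty $J$, the function $h_J$ is the disjunction of the terms $\bigwedge_{l\in J}t_{l,u_l}$ over all tuples $(u_l)_{l\in J}$ of pairwise adjacent vertices. Two different tuples give terms that conflict on at least two features. So no edge of the Boolean cube joins the subcubes of two different terms. The completions of an implicant of $h_J$ form a connected set, so they all lie in one of these subcubes. Hence these terms are exactly the prime implicants of $h_J$.

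By Lemma~\ref{lem:mux}, $f$ has a prime implicant without address features iff $G$ has a $k$-clique, and it has at most $N_0=k^2\nu^{k/b}$ others. Run the listing algorithm for $c(N_0+1)^\theta S^c$ steps, as in the proof of Theorem~\ref{thm:main}. If it has not halted, there is a $k$-clique. Otherwise its output shows whether there is one. For fixed $k$, the time is $O(\nu^{\theta k/b+c'})$, with $c'$ independent of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The problem is in NP because a PI-explanation can be verified in polynomial time.

For hardness, take a CNF $\varphi$ with $\nu$ variables and $m$ clauses, and let $f$ be the function defined by conditions (a)--(c) in Section~\ref{sec:one}. An OBDD for $f$ first reads the selectors. It moves to the $1$-sink unless exactly one of them is $1$, and otherwise remembers its index $j$. It then reads $Y_p$ and $Y_{\neg p}$ consecutively for each variable $p$. One further bit of memory suffices to check (b) and (c). The OBDD has polynomial size and width at most $2m+2$.

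The all-ones instance $\x$ violates (c), so it is positive. Call the following sets \emph{basic pairs}:
\[
\{Z_i,Z_j\}\ \ (i\ne j),\qquad
\{Z_j,Y_\ell\}\ \ (\ell\in C_j),\qquad
\{Y_p,Y_{\neg p}\}.
\]
Every basic pair is an implicant. Now let $\z\subseteq\x$ contain no basic pair.

If $\z$ contains a selector, then setting all features outside $\z$ to $0$ satisfies (a)--(c). So $\z$ is not an implicant.

If $\z$ contains no selector, it corresponds to a consistent set of literals. If this set meets every clause, then (a) and (b) cannot both hold, so $\z$ is an implicant. If it misses $C_j$, then setting $Z_j$ to $1$ and all other features outside $\z$ to $0$ gives a negative instance.

So an implicant $\z\subseteq\x$ that contains no basic pair exists iff $\varphi$ is satisfiable. Such an implicant contains a PI-explanation that is not a basic pair. Conversely, a PI-explanation that is not a basic pair contains none, by minimality. Let the given list consist of those basic pairs that are prime, which we can determine in polynomial time. Then an explanation is missing iff $\varphi$ is satisfiable.

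If $\varphi$ is unsatisfiable, there are at most $m^2+m\nu+\nu$ explanations. Given an output-polynomial algorithm, we run it for the time allowed for that many outputs. The formula is satisfiable iff the algorithm fails to halt or prints a set that is not a basic pair. This decides satisfiability in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The prime implicants of a monotone function only assign the value $1$. So the explanations of a positive instance $\x$ are the prime implicants of the function obtained by fixing to $0$ the features that are $0$ in $\x$. We get a diagram for that function by bypassing the corresponding tests. For a negative instance, we first exchange $0$ and $1$ on all sinks, on all edges and in $\x$, which again gives a monotone function. It therefore suffices to list $\PI(f)$.

We may assume that $f$ is not identically $0$ and that there is a single $1$-sink. Every $f_v$ is a restriction of $f$, and is therefore monotone.

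\emph{A search tree.}
Let $P$ be the set of pairs $(v,\z)$ with $\z\in\PI(f_v)$. If $v$ tests $X$, define the \emph{parent} of $(v,\z)$ to be
\[
(v_1,\z\setminus\{X\})\ \text{ if }X\in\z,
\qquad\qquad
(v_0,\z)\ \text{ if }X\notin\z .
\]
In the first case the parent lies in $P$ by Lemma~\ref{lem:lift}. In the second case $\z$ is a prime implicant of $f_{v_0}\wedge f_{v_1}$, which equals $f_{v_0}$ by monotonicity. So $P$ is a tree of depth at most $n$, whose root is the pair $(1\text{-sink},\emptyset)$.

The children of $(u,\y)$ are among the pairs $(v,\y)$ and $(v,\y\cup\{X\})$, where $v$ has an edge to $u$ and tests $X$. They can be found and put in a fixed order in polynomial time. Hence we can traverse $P$ in preorder using polynomial space, with polynomial time between consecutive pairs. We can also decide in polynomial time which of two pairs comes first, by computing their chains of ancestors.

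\emph{Labels.}
For each node $u$, fix a path from the root of the diagram to $u$. Let $R_u$ be the set of features tested on this path before $u$. Composing the lifts along the path gives an injection
\[
\Lambda_u:\PI(f_u)\to\PI(f),
\]
computable in polynomial time. We call $\Lambda_u(\y)$ the \emph{label} of $(u,\y)$. Every $\z\in\PI(f)$ is the label of at least one pair, since $\Lambda_u$ is the identity when $u$ is the root of the diagram. By injectivity, it is the label of at most $S$ pairs.

The diagram is read-once, so members of $\PI(f_u)$ are disjoint from $R_u$. The map $\Lambda_u$ only adds features from $R_u$. Thus the only pair at $u$ that can have label $\z$ is $(u,\z\setminus R_u)$, and we can find all pairs with a given label in polynomial time.

Let $\mathcal A$ be the algorithm that traverses $P$ and prints the label of a pair iff no earlier pair has the same label. It prints each member of $\PI(f)$ exactly once and uses polynomial space. After visiting $jS$ pairs, it has met at least $j$ distinct labels and printed them. So there is a number $p=S^{O(1)}$ such that, for every $j\ge1$, within $jp$ steps $\mathcal A$ has either halted or printed at least $j$ outputs. Since $|\PI(f)|\le2^n$, it halts within $2^{n+1}p$ steps.

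\emph{Bounding the delay.}
We apply the method of~\cite{CS23} and include its short proof. Simulate copies $\mathcal A_0,\dots,\mathcal A_{n+1}$ of $\mathcal A$, each with a step counter. Copy $0$ is responsible for the outputs made during steps $1,\dots,p$. Copy $i\ge1$ is responsible for those made during steps $2^{i-1}p+1,\dots,2^ip$. A copy that has halted takes idle steps.

In a \emph{round}, we advance the copies by $2p$ steps each, in the order $n+1,n,\dots,0$. As soon as a copy makes an output for which it is responsible, we print it and begin a new round. We stop after a round in which nothing is printed. A round takes polynomial time, the space is polynomial, and nothing is printed twice.

We show by induction on $i$ that, when we stop, copy $i$ has printed everything for which it is responsible. Copy $0$ took $2p$ steps in the last round, so the claim holds for it. Let $i\ge1$. If $\mathcal A$ halts within $2^{i-1}p$ steps, copy $i$ is responsible for nothing. Otherwise, by induction, copies $0,\dots,i-1$ have printed at least $2^{i-1}$ outputs. Each was printed in a different round, and in that round copy $i$ had already taken its full $2p$ steps. So copy $i$ has taken at least $2^ip$ steps, which proves the claim.
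\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
To list $\PI(f)$, let $L$ be the set of all assignments $X\!=\!a$. To explain an instance $\x$, which we may assume positive, let $L=\x$. For $T\subseteq L$, put $g(T)=1$ iff $T$ gives two values to some feature or is an implicant of $f$. Then $g$ is a monotone function of $|L|\le S$ binary variables. Its prime implicants are the members of $\PI(f)$ contained in $L$, together with at most $S^2$ contradictory pairs.

An OBDD for $g$ reads the members of $L$ feature by feature, in the order of the given ODD. It remembers the set $R$ of ODD nodes that can be reached consistently with the choices for earlier features. It also remembers which value of the current feature, if any, has been chosen. A second choice for the same feature leads to the $1$-sink.

When a feature is finished, each node of $R$ that tests it is replaced by its child for the chosen value, or by all of its children if no value was chosen. At the end, the OBDD accepts iff $R$ contains no $0$-sink. This OBDD has size $2^wS^{O(1)}$ and can be built within that time. We apply Theorem~\ref{thm:mono} to it and discard the contradictory pairs. Discarding them multiplies the delay by at most $S^2+1$.

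For the lower bound, the sparsification lemma~\cite{IPZ01} implies under ETH that, for some $\gamma>0$, 3-SAT with $m$ clauses cannot be solved in time $2^{\gamma m}m^{O(1)}$. The OBDD in the proof of Theorem~\ref{thm:local} has width at most $2m+2$. An algorithm with total time $2^{\delta w}(S+N)^{O(1)}$, run against a clock as in that proof, would solve 3-SAT in time $2^{2\delta m}m^{O(1)}$. So $\delta=\gamma/2$ is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\varphi$ have $\nu$ variables and clauses $C_1,\dots,C_m$. Use features $Z_j$ and $Y_\ell$ as in Section~\ref{sec:one}, and put
\[
Q=\bigwedge_p(Y_p\vee Y_{\neg p}),\qquad
D_j=\bigwedge_{\ell\in C_j}Y_{\neg\ell},\qquad
f=Q\wedge\Bigl(\bigwedge_iZ_i\ \vee\ \bigvee_j\Bigl(D_j\wedge\bigwedge_{i\ne j}Z_i\Bigr)\Bigr).
\]
This function is monotone. An OBDD of width $O(m)$ reads the selectors and rejects if two of them are $0$. It then evaluates $Q$ if none is $0$, and $Q\wedge D_j$ if only $Z_j$ is $0$.

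All prime implicants of $f$ are explanations of the all-ones instance. Each of them omits at most one selector. Identify an assignment of $\varphi$ with the set of features $Y_\ell$ of its true literals.

The prime implicants that omit $Z_j$ correspond to the prime implicants of $Q\wedge D_j$. These are the $2^{\nu-|C_j|}$ assignments that falsify $C_j$. The prime implicants that contain all selectors correspond to the prime implicants of $Q$ that satisfy no $D_j$. These are the satisfying assignments of $\varphi$. The number of explanations is therefore
\[
\#\varphi+\sum_{j=1}^m2^{\nu-|C_j|},
\]
where $\#\varphi$ is the number of satisfying assignments. Computing $\#\varphi$ is \#P-hard~\cite{Val79}, which proves the first claim.

The models of an ODD can be counted in polynomial time. So constructing an ODD of the explanations in polynomial time would give $\#\varphi$, and hence decide satisfiability.
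\end{proof}

\end{document}
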